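\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{claim}[theorem]{Claim}

\def\defeq{\stackrel{\mathrm{def}}{=}}
\def\abs#1{\left|#1\right|}
\def\norm#1{\left\|#1\right\|}
\def\eps{\epsilon}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\one{\mathbf{1}}
\def\zero{\mathbf{0}}
\def\calC{\mathcal{C}}
\def\calF{\mathcal{F}}
\def\calG{\mathcal{G}}
\def\calH{\mathcal{H}}
\def\calL{\mathcal{L}}
\DeclareMathOperator{\disc}{disc}

\newcommand\va{\boldsymbol{a}}
\newcommand\vc{\boldsymbol{c}}
\newcommand\ve{\boldsymbol{e}}
\newcommand\vf{\boldsymbol{f}}
\newcommand\vr{\boldsymbol{r}}
\newcommand\vs{\boldsymbol{s}}
\newcommand\uu{\boldsymbol{u}}
\newcommand\vv{\boldsymbol{v}}
\newcommand\ww{\boldsymbol{w}}
\newcommand\xx{\boldsymbol{x}}
\newcommand\yy{\boldsymbol{y}}
\newcommand\zz{\boldsymbol{z}}
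\newcommand\vxi{\boldsymbol{\xi}}
\newcommand\vlam{\boldsymbol{\lambda}}
\newcommand\mA{\boldsymbol{A}}
\newcommand\mB{\boldsymbol{B}}
\newcommand\mC{\boldsymbol{C}}
\newcommand\mH{\boldsymbol{H}}
\newcommand\mI{\boldsymbol{I}}
\newcommand\mS{\boldsymbol{S}}

\title{Sharp Hardness Results for the Koml\'os and Spencer\\ Vector Balancing Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Given a list of vectors, the vector balancing problem asks for signs that make their signed sum short. The optimal length is called the discrepancy. Spencer's theorem and the recently proved Koml\'os conjecture bound the discrepancy in the worst case. It is known to be NP-hard to tell discrepancy $0$ from some constant fraction of these bounds.

We show that the fraction can be taken arbitrarily close to $1$, even though the optimal constants in both bounds are unknown. First, for vectors in the Euclidean unit ball and every constant $c>0$ below the optimal Koml\'os constant, it is NP-hard to distinguish discrepancy $0$ from discrepancy at least $c$. Second, unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, no polynomial time algorithm distinguishes $n$ vectors in $[-1,1]^n$ with discrepancy $0$ from those with at least $1-\eps$ times the largest possible discrepancy, for any fixed $\eps>0$. The same holds for balancing vectors of the $\ell_p$ unit ball in the $\ell_q$ norm, for all $2\le p\le q\le\infty$. Third, for set systems with $n$ elements and $n^{1+\gamma}$ sets, where $\gamma>0$ is fixed, the threshold is $\sqrt{(\gamma/2)\,n\ln n}$. A randomized polynomial time algorithm achieves $1+\eps$ times this value, and distinguishing $0$ from $1-\eps$ times this value is NP-hard under randomized reductions.
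\end{abstract}

\section{Introduction}

Let $\vv_1,\ldots,\vv_n\in\R^d$ be the columns of a matrix $\mA$. In a vector balancing problem, we look for a signing $\xx\in\{\pm1\}^n$ that makes the signed sum $\mA\xx=\sum_i\xx(i)\vv_i$ as short as possible. The optimal value in the $\ell_q$ norm is
\[
\disc_q(\mA)\defeq\min_{\xx\in\{\pm1\}^n}\norm{\mA\xx}_q .
\]
We write $\disc$ for $\disc_\infty$. The discrepancy of a set system is that of its incidence matrix.

Two worst-case bounds are central to the subject. Spencer \cite{Spe85} proved that $\disc(\mA)=O(\sqrt n)$ for every $\mA\in[-1,1]^{n\times n}$. Bansal \cite{Ban10} and Lovett and Meka \cite{LM15} made this bound algorithmic. Koml\'os conjectured that
\[
K\defeq\sup\{\disc(\mA):\text{every column of $\mA$ has Euclidean norm at most }1\}
\]
is finite. Guo, Fang, and Lu \cite{GFL26a} recently proved $K\le3\sqrt{2\pi}$; see \cite{GFL26b,AkS26} for algorithms and tighter bounds. Kunisky \cite{Kun23} proved $K\ge1+\sqrt2$. The value of $K$ is unknown, and so is the optimal constant in Spencer's theorem \cite{RS26}.

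These bounds say nothing more about inputs that can be balanced perfectly. Charikar, Newman, and Nikolov \cite{CNN11} showed that it is NP-hard to distinguish discrepancy $0$ from $\Omega(\sqrt n)$ for systems of $O(n)$ sets; see also \cite[Section 7.1]{BN26}. Spielman and Zhang \cite{SZ22} proved an analogue for Weaver's problem. Zhang \cite{Zha22} proved one for the covariance of a randomly signed sum, a problem that comes from the design of experiments \cite{HSSZ19,RZ25}. Each of these results matches the worst-case bound only up to a constant factor. They leave open whether an efficient algorithm can gain, say, a factor of two over the worst case when a zero signed sum is promised. For the problems of Koml\'os and Spencer, we prove that it cannot gain even a factor of $1+\eps$, under the complexity assumptions stated below.

\begin{theorem}
\label{thm:komlos}
Fix $\eps\in(0,1)$ and a rational matrix $\mH$ with $\disc(\mH)>0$. Consider matrices $\mA$ in which every column either is a column of $\mH$ padded with zeros, or has at most three nonzero entries, each at most $\eps$ in absolute value. It is NP-hard to distinguish whether $\disc(\mA)=0$ or $\disc(\mA)\ge(1-\eps)\disc(\mH)$.

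In particular, for every constant $c\in(0,K)$, given a matrix $\mA$ with columns of Euclidean norm at most $1$, it is NP-hard to distinguish whether $\disc(\mA)=0$ or $\disc(\mA)\ge c$.
\end{theorem}

For $c>K$ the second case never occurs, so the threshold is exactly $K$. Every lower bound on $K$ is thus also a hardness result; by \cite{Kun23}, any $c<1+\sqrt2$ is hard. Theorem \ref{thm:komlos} gives the exact threshold for the real-valued Beck--Fiala problem \cite{BF81} as well. For each $t\ge3$, it applies to matrices with entries in $[-1,1]$ and at most $t$ nonzero entries per column, up to the supremum of their discrepancies.

The proof of Theorem \ref{thm:komlos} uses many disjoint copies of $\mH$. This is not possible in Spencer's setting, where the bound grows with the size of the matrix. Our second theorem treats bounds of this kind. Let $\beta_{p,q}(n)$ be the maximum of $\disc_q(\mA)$ over real $n\times n$ matrices whose columns have $\ell_p$ norm at most $1$.

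\begin{theorem}
\label{thm:spencer}
Fix $2\le p\le q\le\infty$ and $\eps\in(0,1)$. Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, there is no polynomial time algorithm that, given a rational $n\times n$ matrix $\mA$ with columns of $\ell_p$ norm at most $1$, distinguishes whether $\disc_q(\mA)=0$ or $\disc_q(\mA)\ge(1-\eps)\beta_{p,q}(n)$.
\end{theorem}

Spencer's problem is the case $p=q=\infty$. The assumption is nonuniform because the reduction receives a nearly extremal matrix as advice.

For set systems with polynomially more sets than elements, a random instance is nearly extremal. Here we obtain an explicit threshold together with a matching algorithm.

\begin{theorem}
\label{thm:sets}
Fix rational $\gamma>0$ and $\eps\in(0,1)$, and let $\Delta(n)\defeq\sqrt{(\gamma/2)\,n\ln n}$. Consider set systems with $n$ elements and at most $n^{1+\gamma}$ sets.
\begin{enumerate}
\item It is NP-hard, under randomized reductions, to distinguish whether the discrepancy is $0$ or at least $(1-\eps)\Delta(n)$.
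\item A randomized polynomial time algorithm finds a signing of discrepancy at most $(1+\eps)\Delta(n)$ with probability $1-o(1)$.
\end{enumerate}
\end{theorem}

Our hard instances in Theorems \ref{thm:komlos} and \ref{thm:spencer} have fractional entries. We do not determine the sharp threshold for set systems with exactly $n$ sets, or for set systems of bounded degree.

Theorems \ref{thm:spencer} and \ref{thm:sets} rest on a stability property of discrepancy that holds in every norm. Suppose small sets of columns are easy to balance, and divide the columns into random groups. Then changing the coefficients in a small fraction of the groups cannot reduce the discrepancy by much, even if the new coefficients leave $[-1,1]$.

\begin{theorem}
\label{thm:stable}
For every $\alpha\in(0,1/2]$ and $\eps>0$, there is a rational $\delta\in(0,1)$ such that the following holds whenever $n$ is large enough in terms of $\alpha$ and $\eps$. Let $\norm{\cdot}$ be any norm on $\R^d$, let $\mH\in\R^{d\times n}$, and let $L>0$. Assume that
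\begin{equation}
\label{eq:growth}
\text{for all $k\le n$, every $k$ columns of $\mH$ have a signed sum of norm at most $L(k/n)^\alpha$.}
\end{equation}
Let $M$ be an integer with $1/\delta\le M\le n^{\alpha/2}$, and let $g:[n]\to[M]$ be uniformly random. With probability at least $0.9$, we have
\[
\norm{\mH(\xx+\ww)}\ \ge\ \min_{\xx'\in\{\pm1\}^n}\norm{\mH\xx'}-\eps L
\]
simultaneously for all $\xx\in\{\pm1\}^n$, all $\yy\in[-1,1]^M$ with $\norm{\yy}_1\le\delta M$, and all $\ww\in\R^n$ with $\abs{\ww(i)}\le\abs{\yy(g(i))}$ for every $i$.
\end{theorem}

\paragraph*{Proof ideas.}
The reductions in \cite{CNN11,SZ22,Zha22} obtain discrepancy from the violated constraints of a Set-Splitting instance. We obtain it from an extremal matrix, and the NP-hard instance only decides whether this discrepancy can be cancelled. Splitting a vector into many short copies turns its sign into a variable in $[-1,1]$, on which we can impose linear equations. Some of these variables act as \emph{switches}: at $\pm1$, a switch cancels the signed sum of a group of extremal vectors. It is NP-hard to tell whether all switches can be $\pm1$ or almost all must be near $0$.

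For Theorem \ref{thm:komlos}, each switch controls its own copy of the extremal matrix. For Theorems \ref{thm:spencer} and \ref{thm:sets}, all switches act on a single matrix, and the few that are far from $0$ can move some rows by more than the entire discrepancy. Theorem \ref{thm:stable} shows that this does not help. We deduce from \eqref{eq:growth} that dual vectors cannot shatter large sets of columns. It follows that the effect of the switches can be imitated by a small change to \emph{all} the coefficients, which can then be rounded away.

Several ingredients come from earlier work. Kratochv\'il, Savick\'y, and Tuza \cite{KST93} used an extremal instance as a gadget to prove hardness at an unknown threshold, for satisfiability with bounded occurrences. Austrin, Guruswami, and H{\aa}stad \cite{AGH17} proved sharp hardness for discrepancy in terms of a different parameter, the size of the sets. Our switches use the long code \cite{BGS98}, and their construction is close to known hardness proofs for norm maximization over polytopes and subspaces \cite{Bri02,GRSW16,BRS17}. A link between discrepancy and shattering appears in work of Mendelson \cite{Men11}. We also use a counting argument of Alon, Hanneke, Holzman, and Moran \cite{AHHM21}, and the rounding method of Lov\'asz, Spencer, and Vesztergombi \cite{LSV86}.

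\paragraph*{Organization of the rest of the paper.}
Section \ref{sec:prelim} states the known results that we use and constructs the switches. Sections \ref{sec:komlos}, \ref{sec:spencer}, and \ref{sec:sets} prove Theorems \ref{thm:komlos}, \ref{thm:spencer}, and \ref{thm:sets}. Section \ref{sec:stable} proves Theorem \ref{thm:stable} and does not depend on the other proofs.

\section{Preliminaries and Notations}
\label{sec:prelim}

\subsection{Matrices and Vectors}

We write $[n]=\{1,\ldots,n\}$. Entries of vectors and matrices are written $\xx(i)$ and $\mA(i,j)$, and $\xx(P)=\sum_{i\in P}\xx(i)$ for a set $P$. The vectors $\ve_i$ form the standard basis, and $\one$ is the all-ones vector. Constants in $O(\cdot)$ may depend on the fixed parameters of the theorem being proved. By decreasing $\eps$, we may always assume that it is rational.

We need two known upper bounds. The first is due to Reis and Rothvoss; its case $p=q=\infty$ is Spencer's theorem.

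\begin{theorem}[\cite{RR23}]
\label{thm:rr}
Let $2\le p\le q\le\infty$ with $(p,q)\ne(2,\infty)$. There is a constant $C$ such that for all $k\le d$, every $\mA\in\R^{d\times k}$ with columns of $\ell_p$ norm at most $1$ satisfies
\[
\disc_q(\mA)\le C\sqrt{\log(2d/k)}\;k^{1/2-1/p+1/q}.
\]
\end{theorem}

\begin{theorem}[Gram--Schmidt Walk \cite{BDGL18,HSSZ19}]
\label{thm:gsw}
Given $\mA$ with columns of Euclidean norm at most $1$, one can sample in polynomial time a signing $\xx$ such that $\E\exp\langle\uu,\mA\xx\rangle\le\exp(\norm{\uu}_2^2/2)$ for every $\uu$.
\end{theorem}

\subsection{Label Cover and Switch Systems}

A Label Cover instance consists of a bipartite graph $(U,W,E)$, an alphabet $\Sigma$, and a map $\pi_e:\Sigma\to\Sigma$ for every edge. A labeling $\ell:U\cup W\to\Sigma$ satisfies $e=(u,w)$ if $\pi_e(\ell(u))=\ell(w)$.

\begin{theorem}[\cite{ALMSS98,Raz98,Fei98}]
\label{thm:lc}
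For every $\tau>0$ there is an alphabet $\Sigma$ for which it is NP-hard to distinguish whether some labeling satisfies all edges or every labeling satisfies at most a $\tau$ fraction of them. This holds for instances in which all vertices of $W$ have the same degree.
\end{theorem}

A \emph{switch system} is a matrix $\mB\in\mathbb{Z}^{N\times N}$ together with an integer $M\in[N]$. The first $M$ of its $N$ variables are the \emph{switches}. The system is \emph{satisfiable} if $\mB\yy=\zero$ for some $\yy\in\{\pm1\}^N$. Given $\delta\in(0,1)$, we always write $\tau\defeq\delta^2/16$. The system is \emph{$\delta$-stuck} if
\[
\yy\in[-1,1]^N\text{ and }\norm{\mB\yy}_\infty\le\tau
\qquad\text{imply}\qquad
\sum_{j=1}^M\abs{\yy(j)}\le\delta M .
\]

\begin{claim}
\label{clm:switch}
For every rational $\delta\in(0,1)$, it is NP-hard to distinguish satisfiable switch systems from $\delta$-stuck ones, even when the entries of $\mB$ are bounded by a constant depending only on $\delta$.
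\end{claim}

\begin{proof}
Take a Label Cover instance from Theorem \ref{thm:lc} with parameter $\tau$. Create a variable $y_{v,\vxi}$ for each $v\in U\cup W$ and $\vxi\in\{\pm1\}^\Sigma$. The switches are the variables with $v\in W$. Define the linear forms
\[
\va_v(\sigma)\defeq\tfrac12\left(y_{v,\one}-y_{v,\one-2\ve_\sigma}\right),\qquad\sigma\in\Sigma .
\]
The equations are
\begin{align}
y_{v,\vxi}-\langle\vxi,\va_v\rangle&=0&&\text{for all $v$ and $\vxi$},\label{eq:lin}\\
\va_w(\sigma')-\sum_{\sigma\in\pi_e^{-1}(\sigma')}\va_u(\sigma)&=0&&\text{for all $e=(u,w)\in E$ and $\sigma'\in\Sigma$}.\label{eq:proj}
\end{align}
Multiply each equation by $2$, and pad with zero rows or columns to get a square integer matrix $\mB$. Its entries are $O(\abs{\Sigma})$.

If $\ell$ satisfies every edge, set $y_{v,\vxi}=\vxi(\ell(v))$. Then $\va_v=\ve_{\ell(v)}$ and all the equations hold.

Now suppose every labeling satisfies at most a $\tau$ fraction of the edges. Let $\yy\in[-1,1]^N$ have $\norm{\mB\yy}_\infty\le\tau$, so that \eqref{eq:lin} and \eqref{eq:proj} hold within $\tau$. Choosing $\vxi$ to match the signs of $\va_v$ in \eqref{eq:lin} gives $\norm{\va_v}_1\le2$.

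Label each $w\in W$ by a coordinate of $\va_w$ of largest absolute value. Label each $u\in U$ at random, choosing $\sigma$ with probability at least $\abs{\va_u(\sigma)}/2$. By \eqref{eq:proj}, an edge $(u,w)$ is satisfied with probability at least $(\norm{\va_w}_\infty-\tau)/2$. Since the degrees in $W$ are equal, $\E_w\norm{\va_w}_\infty\le3\tau$ for a uniform $w\in W$. For a uniform $\vxi$, we have
\[
\E_{\vxi}\abs{\langle\vxi,\va_w\rangle}\le\norm{\va_w}_2\le\sqrt{2\norm{\va_w}_\infty}.
\]
By \eqref{eq:lin} and Jensen's inequality, the average absolute value of a switch is at most $\tau+\sqrt{6\tau}\le\delta$.
\end{proof}

Taking disjoint copies of a system preserves both cases. We may therefore assume that $M$, and hence $N$, exceeds any given constant.

\section{Proof of Theorem \ref{thm:komlos}}
\label{sec:komlos}

Let $D=\disc(\mH)$, let $\xx^*$ be an optimal signing of $\mH$, and let $\vs=\mH\xx^*$. Thus $\norm{\vs}_\infty=D$. Set $\delta=\eps/2$. Given a switch system $(\mB,M)$, we construct $\mA$ in two steps. The first step allows continuous variables, and the second replaces them with signs on short, sparse columns.

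Let $\mS$ be the matrix $\mI_M\otimes\vs$ followed by $N-M$ zero columns. Define
\[
\bar{\mH}\defeq\begin{pmatrix}\mI_M\otimes\mH\\ \zero\end{pmatrix},
\qquad
\mC\defeq\begin{pmatrix}-\mS\\ (D/\tau)\mB\end{pmatrix}.
\]
A signing $\xx$ of the columns of $\bar{\mH}$ consists of $M$ signings $\xx_1,\ldots,\xx_M$ of $\mH$. The vector $\bar{\mH}\xx+\mC\yy$ consists of the blocks $\mH\xx_j-\yy(j)\vs$ for $j\in[M]$, followed by $(D/\tau)\mB\yy$.

\begin{claim}
\label{clm:cont}
If the system is satisfiable, then $\bar{\mH}\xx+\mC\yy=\zero$ for some signings $\xx$ and $\yy$. If it is $\delta$-stuck, then $\norm{\bar{\mH}\xx+\mC\yy}_\infty\ge(1-\delta)D$ for every signing $\xx$ and every $\yy\in[-1,1]^N$.
\end{claim}

\begin{proof}
In the first case, take a signing $\yy$ with $\mB\yy=\zero$ and let $\xx_j=\yy(j)\xx^*$. In the second case, the last block has norm greater than $D$ unless $\norm{\mB\yy}_\infty\le\tau$. If this inequality holds, some switch has $\abs{\yy(j)}\le\delta$. Its block satisfies $\norm{\mH\xx_j-\yy(j)\vs}_\infty\ge D-\delta D$.
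\end{proof}

Let $r$ be the number of rows of $\mC$, let $\mu$ be the largest $\ell_1$ norm of a row of $\mC$, and let $\Gamma=\mu r/\delta$. We give each row its own copy of each variable. That is, we introduce variables $y_{i,j}$ for $i\in[r]$ and $j\in[N]$, and replace $(\mC\yy)(i)$ by $\sum_j\mC(i,j)y_{i,j}$. We also append the rows
\begin{equation}
\label{eq:chain}
\Gamma\,(y_{i,j}-y_{i+1,j}),\qquad i\in[r-1],\ j\in[N].
\end{equation}
The column of each $y_{i,j}$ has at most three nonzero entries, each at most $\Gamma$ in absolute value. Divide this column by $T=\lceil\Gamma/\eps\rceil$ and repeat it $T$ times. These columns, together with those of $\bar{\mH}$ padded with zeros, form $\mA$. The matrix has polynomial size and the required form. In a signing of $\mA$, the value of $y_{i,j}$ is the average of its $T$ signs.

Suppose the system is satisfiable. Take $\xx$ and $\yy$ from Claim \ref{clm:cont}, and give every copy of the column of $y_{i,j}$ the sign $\yy(j)$. The signed sum is $\zero$.

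Suppose the system is $\delta$-stuck, and consider any signing of $\mA$. We may assume that all the rows \eqref{eq:chain} are at most $D$ in absolute value. Let $\yy(j)=y_{1,j}$. Then $\abs{y_{i,j}-\yy(j)}\le rD/\Gamma$ for all $i,j$. Hence each of the first $r$ rows differs from the corresponding entry of $\bar{\mH}\xx+\mC\yy$ by at most $\mu rD/\Gamma=\delta D$. Claim \ref{clm:cont} gives $\disc(\mA)\ge(1-2\delta)D=(1-\eps)D$.

The first statement of the theorem now follows from Claim \ref{clm:switch}. For the second, let $c\in(0,K)$. Since discrepancy is continuous in the entries, some rational $\mH$ with columns in the Euclidean unit ball has $\disc(\mH)>c$. Choose $\eps\le1/2$ with $(1-\eps)\disc(\mH)\ge c$. The added columns have Euclidean norm at most $\sqrt3\,\eps<1$, which proves Theorem \ref{thm:komlos}.

\section{Proof of Theorem \ref{thm:spencer}}
\label{sec:spencer}

Write $\beta=\beta_{p,q}$. Padding with zero rows and columns does not change the discrepancy, so $\beta$ is nondecreasing. If $(p,q)=(2,\infty)$, then $\beta(n)\le K$, and the result follows by padding the instances of Theorem \ref{thm:komlos}. We assume from now on that $(p,q)\ne(2,\infty)$, and set
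\[
\alpha\defeq\tfrac12\left(\tfrac12-\tfrac1p+\tfrac1q\right)\in\left(0,\tfrac14\right].
\]

By Theorem \ref{thm:rr}, there is a constant $C'$ such that every $n\times n$ matrix with columns in the $\ell_p$ unit ball satisfies \eqref{eq:growth} in the $\ell_q$ norm, with $L=C'n^{2\alpha}$. For a lower bound on $\beta(n)$, take a Hadamard matrix of order $k\in(n/2,n]$. Each of its signed sums has Euclidean norm $k$, and hence $\ell_q$ norm at least $k^{1/2+1/q}$. Scaling by $k^{-1/p}$ gives
\begin{equation}
\label{eq:beta}
(n/2)^{2\alpha}\le\beta(n)\le L=C'n^{2\alpha}.
\end{equation}
We can therefore fix $\eps'>0$ with $\eps'L\le(\eps/3)\beta(n)$ for all $n$. Let $\delta$ be given by Theorem \ref{thm:stable} for $\alpha$ and $\eps'$.

Let $(\mB,M)$ be a switch system from Claim \ref{clm:switch}, with $M\ge1/\delta$ and $N$ large. Set $n_1=N^{\lceil2/\alpha\rceil}$ and $t=\lceil n_1^{0.8}\rceil$. Then $M\le N\le n_1^{\alpha/2}\le n_1^{1/8}$. Our construction adds $t$ rows and $t$ columns to a nearly extremal matrix. We first find a size at which this has little effect on $\beta$.

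\begin{claim}
\label{clm:size}
There is an integer $n\in[n_1,2n_1]$ with $\beta(n)\ge(1-\eps/3)\beta(n+t)$.
\end{claim}

\begin{proof}
Otherwise $\beta(2n_1)\ge(1-\eps/3)^{-\lfloor n_1/t\rfloor}\beta(n_1)$. For large $N$, this contradicts \eqref{eq:beta}.
\end{proof}

The advice consists of such an $n$ and the following three objects. It has polynomial length and depends only on $N$ and $M$.
\begin{enumerate}
\item An $n\times n$ matrix $\mH$ with columns $\vv_1,\ldots,\vv_n$ in the $\ell_p$ unit ball and $\disc_q(\mH)\ge(1-\eps/3)\beta(n)$. To obtain it, round the entries of an extremal matrix toward zero, to multiples of $n^{-3}$. This changes the discrepancy by at most $1/n$.
\item A map $g:[n]\to[M]$ for which the conclusion of Theorem \ref{thm:stable} holds for $\mH$.
\item A signing $\xx^*$ such that every vector $\vs_j\defeq\sum_{i:g(i)=j}\xx^*(i)\vv_i$ has $\norm{\vs_j}_q\le L$. It exists by \eqref{eq:growth}, applied to each group.
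\end{enumerate}
Let $\mS$ have the columns $\vs_1,\ldots,\vs_M$, followed by $N-M$ zero columns. Let $\Lambda=\lceil L/\tau\rceil=O(\sqrt n)$, and consider the matrix
\[
\begin{pmatrix}\mH&-\mS\\ \zero&\Lambda\mB\end{pmatrix}.
\]
We have $\norm{\vs_j}_p\le n^{1/p-1/q}L=C'\sqrt n$, and the entries of $\mB$ are bounded. So some integer $T=O(N\sqrt n)$ bounds the $\ell_p$ norm of each of the last $N$ columns. Divide each of these columns by $T$ and repeat it $T$ times. Compared with $\mH$, we have added $N\le t$ rows and $NT=O(n^{3/4})\le t$ columns. Pad with zeros to obtain an $(n+t)\times(n+t)$ matrix $\mA$, whose columns lie in the $\ell_p$ unit ball.

A signing of $\mA$ gives a signing $\xx$ of $\mH$ and a vector $\yy\in[-1,1]^N$ of averages over the repeated columns. Apart from zero rows, the signed sum is
\begin{equation}
\label{eq:sum}
\begin{pmatrix}\mH(\xx+\ww)\\ \Lambda\mB\yy\end{pmatrix},
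\qquad\text{where }\ww(i)=-\yy(g(i))\,\xx^*(i).
\end{equation}

Suppose the system is satisfiable. Take $\yy\in\{\pm1\}^N$ with $\mB\yy=\zero$. Then $\xx=-\ww$ is a signing, and \eqref{eq:sum} vanishes.

Suppose the system is $\delta$-stuck. If $\norm{\mB\yy}_\infty>\tau$, then \eqref{eq:sum} has $\ell_q$ norm at least $L\ge\beta(n)$. Otherwise $\sum_{j\le M}\abs{\yy(j)}\le\delta M$, and the choice of $g$ gives
\[
\norm{\mH(\xx+\ww)}_q\ge\disc_q(\mH)-\eps'L\ge(1-2\eps/3)\beta(n).
\]
By Claim \ref{clm:size}, we conclude that $\disc_q(\mA)\ge(1-\eps)\beta(n+t)$.

Only polynomially many pairs $(N,M)$ occur for each input length. A polynomial time algorithm as in the theorem would therefore solve the problem of Claim \ref{clm:switch} with polynomial advice. This gives $\mathrm{NP}\subseteq\mathrm{P/poly}$ and proves Theorem \ref{thm:spencer}.

\section{Proof of Theorem \ref{thm:sets}}
\label{sec:sets}

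\subsection{The Reduction}

We follow Section \ref{sec:spencer} with a random matrix $\mH$. Each fractional row will be simulated by the average of several sets.

Given a switch system $(\mB,M)$, let $n_0=N^a$, where $a\ge8$ is a constant integer with $a\ge8/(\gamma\eps)$. Let $m_0=\lceil n_0^{1+\gamma(1-\eps/4)}\rceil$ and $\Delta_0=\Delta(n_0)$. Choose $\mH\in\{\pm1\}^{m_0\times n_0}$, $g:[n_0]\to[M]$, and $\xx^*\in\{\pm1\}^{n_0}$ independently and uniformly.

\begin{claim}
\label{clm:random}
With probability $1-o(1)$, we have $\disc(\mH)\ge(2-\eps)\Delta_0$.
\end{claim}

\begin{proof}
Fix a signing. By the normal approximation to binomial tails \cite[Chapter VII]{Fel68}, each row of the signed sum exceeds $\sqrt{2\gamma(1-\eps/2)\,n_0\ln n_0}\ge(2-\eps)\Delta_0$ with probability $n_0^{-\gamma(1-\eps/2)-o(1)}$. The rows are independent, so the probability that no row does is at most $\exp(-n_0^{1+\gamma\eps/4-o(1)})$. Take a union bound over the $2^{n_0}$ signings.
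\end{proof}

Hoeffding's inequality for a random signing shows that $\mH$ always satisfies \eqref{eq:growth} in the $\ell_\infty$ norm, with $\alpha=1/2$ and $L=\sqrt{2n_0\ln(4m_0)}=O(\Delta_0)$. Fix $\eps'>0$, depending only on $\gamma$ and $\eps$, with $\eps'L\le\eps\Delta_0/2$. Let $\delta$ be given by Theorem \ref{thm:stable} for $\alpha=1/2$ and $\eps'$. We take the switch system from Claim \ref{clm:switch} with this $\delta$, with $M\ge1/\delta$ and $N$ large. Note that $M\le n_0^{1/4}$.

A \emph{template} is a pair $(P,\vc)$ with $P\subseteq[n_0]$ and $\vc\in\mathbb{Z}^N$. We create two templates for each row of $\mH$ and two for each row of $\mB$, one for each sign $\sigma\in\{\pm1\}$.
\begin{enumerate}
\item For row $r$ of $\mH$, let $P=\{i:\mH(r,i)=\sigma\}$. Let $\vc(j)=-\xx^*(P\cap g^{-1}(j))$ for $j\le M$, and $\vc(j)=0$ for $j>M$.
\item For row $r$ of $\mB$, let $P=\emptyset$ and $\vc(j)=\sigma\Lambda\mB(r,j)$, where $\Lambda=\lceil2\Delta_0/\tau\rceil$.
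\end{enumerate}
Let $h=\lceil\sqrt{n_0}\ln n_0\rceil$. By Hoeffding's inequality and $\Lambda=o(h)$, all templates have $\norm{\vc}_\infty\le h$ with probability $1-o(1)$. If this fails, the reduction outputs an arbitrary instance. With probability at least $0.8$, this bound, Claim \ref{clm:random}, and the conclusion of Theorem \ref{thm:stable} all hold. We assume that they do.

Set $b=\lfloor\sqrt{n_0}/N\rfloor$, $k=\lceil2h/b\rceil$, and $T=kb$. The universe is the disjoint union of $[n_0]$, a set $X_0$ of size $hN$, and copies $X_1,\ldots,X_N$ of the cyclic group $\mathbb{Z}_T$. For each template $(P,\vc)$ and each $\ell\in\{0,\ldots,k-1\}$, we create one set. It consists of $P$, all of $X_0$, and, in each $X_j$ with $j\in[N]$, the cyclic interval of length $h+\vc(j)$ that starts at $\ell b$.

The number of elements is $n=n_0+O(Nh)=(1+o(1))n_0$. Since $k=O(N\ln n_0)$ and $N\le n_0^{\gamma\eps/8}$, the number of sets is $2k(m_0+N)\le n^{1+\gamma}$.

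\begin{claim}
\label{clm:average}
Let $\zz$ be a signing of the universe with discrepancy $\omega$. Let $\xx$ be its restriction to $[n_0]$, let $\yy(j)=\zz(X_j)/T$ for $j\in[N]$, and let $\ww(i)=-\yy(g(i))\xx^*(i)$. Then
\[
\norm{\mH(\xx+\ww)}_\infty\le2\omega+2\sqrt{n_0}
\qquad\text{and}\qquad
\Lambda\norm{\mB\yy}_\infty\le\omega+\sqrt{n_0}.
\]
\end{claim}

\begin{proof}
Fix a template. The number of its $k$ sets that contain a given element of $X_j$ is within $1$ of $(h+\vc(j))/b$. So the average signed sum of these sets is within $NT/k=Nb\le\sqrt{n_0}$ of
\[
\xx(P)+\langle\vc,\yy\rangle+\zz(X_0)+h\langle\one,\yy\rangle .
\]
This expression is therefore at most $\omega+\sqrt{n_0}$ in absolute value. Now subtract the expressions for the two templates of a row $r$. The last two terms cancel. What remains is $(\mH(\xx+\ww))(r)$ for a row of $\mH$, and $2\Lambda(\mB\yy)(r)$ for a row of $\mB$.
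\end{proof}

Suppose the system is satisfiable, and take $\yy\in\{\pm1\}^N$ with $\mB\yy=\zero$. Give $i\in[n_0]$ the sign $\xx(i)=\yy(g(i))\xx^*(i)$. For each $j\in[N]$, give all of $X_j$ the sign $\yy(j)$, and give $h$ elements of $X_0$ the sign $-\yy(j)$. Every set of a template $(P,\vc)$ then has signed sum $\xx(P)+\langle\vc,\yy\rangle=0$.

Suppose the system is $\delta$-stuck, and consider a signing with discrepancy $\omega\le\Delta_0$. Claim \ref{clm:average} gives $\norm{\mB\yy}_\infty\le2\Delta_0/\Lambda\le\tau$, so $\sum_{j\le M}\abs{\yy(j)}\le\delta M$. By Theorem \ref{thm:stable} and Claim \ref{clm:random},
\[
2\omega+2\sqrt{n_0}\ge\norm{\mH(\xx+\ww)}_\infty\ge(2-\eps)\Delta_0-\eps\Delta_0/2 .
\]
Thus every signing has discrepancy at least $(1-3\eps/4-o(1))\Delta_0\ge(1-\eps)\Delta(n)$. With Claim \ref{clm:switch}, this proves the first part.

\subsection{The Algorithm}

We run the Gram--Schmidt Walk on one block of elements at a time. As in \cite{LM15}, we freeze a row once it reaches a threshold.

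Let $\mA(r,i)=1$ if the $r$th set contains element $i$, and $\mA(r,i)=-1$ otherwise. The signed sum of that set is $\frac12\big((\mA\xx)(r)+\langle\one,\xx\rangle\big)$. Let $\phi=1/(1+\eps/2)$ and $\lambda=(2+\eps)\Delta(n)$. Divide the elements into $\lceil\ln n\rceil$ blocks of nearly equal size.

We maintain a set $F$ of frozen rows, which initially contains only an extra all-ones row. To sign a block, apply Theorem \ref{thm:gsw} to the unit vectors
\[
\left(\sqrt\phi\,\ve_i,\ \sqrt{(1-\phi)/\abs{F}}\;\mA(F,i)\right),\qquad i\text{ in the block},
\]
where $\mA(F,i)$ lists the $i$th entries of the frozen rows. After each block, add to $F$ every row whose running sum exceeds $\lambda$ in absolute value.

Condition on the earlier blocks. By Theorem \ref{thm:gsw}, the increment of any row on a block of size $s$ is subgaussian with variance parameter $s/\phi$. The increment of a frozen row is also subgaussian with variance parameter $\abs{F}/(1-\phi)$. By the maximal inequality for the exponential supermartingale, a given row of $\mA$ is ever frozen with probability at most
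\[
2\exp\left(-\frac{\phi\lambda^2}{2n}\right)=2n^{-\gamma(1+\eps/2)} .
\]
Markov's inequality gives $\abs{F}\le1+n^{1-\gamma\eps/4}$ throughout, with probability $1-o(1)$.

A union bound over rows and blocks shows that, with probability $1-o(1)$, every increment is $O(\sqrt{s\ln n})=O(\sqrt n)$ and every increment of a frozen row is $O(\sqrt{\abs{F}\ln n})$. A row therefore overshoots $\lambda$ by $O(\sqrt n)$ when it is frozen, and it moves by $o(\sqrt n)$ in total afterwards. Hence $\norm{\mA\xx}_\infty\le\lambda+O(\sqrt n)$ and $\abs{\langle\one,\xx\rangle}=o(\sqrt n)$. The discrepancy is at most $\lambda/2+O(\sqrt n)\le(1+\eps)\Delta(n)$, which proves Theorem \ref{thm:sets}.

\section{Proof of Theorem \ref{thm:stable}}
\label{sec:stable}

In this section, constants in $O(\cdot)$ depend only on $\alpha$. We take $\delta=4^{-\ell_0}$ for a large integer $\ell_0$, chosen at the end. Let $\norm{\cdot}_*$ be the dual norm, and define
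\[
\calF\defeq\{\mH^\top\vlam:\norm{\vlam}_*\le1\}.
\]
This set is symmetric, and $\norm{\mH\uu}=\max_{\vf\in\calF}\langle\vf,\uu\rangle$ for every $\uu$. By \eqref{eq:growth} with $k=1$, every entry of every $\vf\in\calF$ is at most $Ln^{-\alpha}$ in absolute value.

We first show that the level sets of the vectors in $\calF$ can be approximated by a small family of sets. A family $\calH$ of functions $[n]\to\{0,1,*\}$ \emph{shatters} $I\subseteq[n]$ if every function $I\to\{0,1\}$ is the restriction of a member of $\calH$. The next claim follows from an argument in \cite{AHHM21}, which we repeat to obtain the dependence on $\rho$.

\begin{claim}
\label{clm:count}
Let $\rho>0$, and suppose $\calH$ shatters no set of size greater than $\rho n$. There is a family $\calC$ of subsets of $[n]$, with $\ln\abs{\calC}=O(n\rho^{1-\alpha/3})$, such that for each $h\in\calH$ some $C\in\calC$ contains $h^{-1}(1)$ and is disjoint from $h^{-1}(0)$.
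\end{claim}

\begin{proof}
For $\calG\subseteq\calH$, let $s(\calG)$ count the sets shattered by $\calG$, and let $\calG_{i,b}=\{h\in\calG:h(i)=b\}$. A set shattered by $\calG_{i,0}$ or $\calG_{i,1}$ does not contain $i$ and is shattered by $\calG$. If both shatter it, then $\calG$ also shatters its union with $\{i\}$. Hence $s(\calG)\ge s(\calG_{i,0})+s(\calG_{i,1})$.

Given $h\in\calH$, we output the indicator vector of a set $C$ as follows. Start with $\calG=\calH$. For $i=1,\ldots,n$, let $b\in\{0,1\}$ maximize $s(\calG_{i,b})$, taking $b=0$ in a tie. If $h(i)\in\{b,*\}$, output $b$. Otherwise output $1-b$, replace $\calG$ by $\calG_{i,1-b}$, and call $i$ a correction.

The output agrees with $h$ wherever $h\ne*$, and it is determined by the set of corrections. Each correction at least halves $s(\calG)$. We always have $s(\calG)\ge1$, since $\calG$ contains $h$ and so shatters the empty set. There are thus at most $\log_2s(\calH)$ corrections.

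Let $\nu=\sqrt{1-\alpha/3}$. For $0<t\le1$, at most $(e/t)^{tn}$ subsets of $[n]$ have size at most $tn$. So for every $t>0$, the number of such subsets is $\exp(O(nt^\nu))$. Applying this once gives $\log_2s(\calH)=O(n\rho^\nu)$. Applying it again bounds the number of possible sets of corrections by $\exp(O(n\rho^{\nu^2}))$.
\end{proof}

Define the levels
\[
\theta_\ell\defeq\frac{4\cdot2^\ell L}{n},\qquad\calL\defeq\{\ell\ge\ell_0:\theta_\ell\le Ln^{-\alpha}\}.
\]
Then $\abs{\calL}\le\log_2n$ and $\sum_{\ell\in\calL}\theta_\ell\le2Ln^{-\alpha}$.

\begin{claim}
\label{clm:levels}
For each $\ell\in\calL$ there is a family $\calC_\ell$ with $\ln\abs{\calC_\ell}=O(n2^{-\ell(1+\alpha/2)})$ such that for every $\vf\in\calF$, some $C\in\calC_\ell$ satisfies
\[
\{i:\vf(i)>\theta_\ell\}\subseteq C\subseteq\{i:\vf(i)>\theta_\ell/2\}.
\]
\end{claim}

\begin{proof}
Associate with $\vf$ the function that equals $1$ where $\vf(i)>\theta_\ell$, equals $0$ where $\vf(i)\le\theta_\ell/2$, and equals $*$ elsewhere. Suppose these functions shatter a set $I$ of size $k\ge1$. Let $\zz$ be a signing of $I$ given by \eqref{eq:growth}, extended by zeros. Choose $\vf\in\calF$ whose function is $1$ where $\zz(i)=1$ and $0$ where $\zz(i)=-1$. Choose $\vf'\in\calF$ with the opposite pattern. Then
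\[
k\theta_\ell/2\le\langle\vf-\vf',\zz\rangle\le2\norm{\mH\zz}\le2L(k/n)^\alpha .
\]
Thus $(k/n)^{1-\alpha}\le2^{-\ell}$, which implies $k/n\le2^{-\ell(1+\alpha)}$. Apply Claim \ref{clm:count}, and note that $(1+\alpha)(1-\alpha/3)\ge1+\alpha/2$ for $\alpha\le1/2$.
\end{proof}

We next show that no vector in $\calF$ puts much of its weight on a few groups.

\begin{claim}
\label{clm:spread}
There is $\kappa=O(\delta^{\alpha/4})$ such that the following holds with probability at least $0.9$, when $n$ is large in terms of $\alpha$ and $\delta$. For every $\vf\in\calF$ and every $J\subseteq[M]$ with $\abs{J}\le2\delta M$,
\[
\sum_{i:g(i)\in J}\abs{\vf(i)}\le16\delta\norm{\vf}_1+\kappa L .
\]
\end{claim}

\begin{proof}
Write $I=g^{-1}(J)$. For a fixed set $C$ and a fixed $J$, the size $\abs{C\cap I}$ is binomial with success probability at most $2\delta$. So $\E e^{\abs{C\cap I}}\le e^{4\delta\abs{C}}$, and
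\[
\Pr\left(\abs{C\cap I}>4\delta\abs{C}+t\right)\le e^{-t}.
\]
There are at most $2^M$ choices of $J$. By a union bound, except with probability $(\abs{\calL}+1)/n\le0.1$, the following hold for all $J$, all $\ell\in\calL$, and all $C\in\calC_\ell$:
\begin{equation}
\label{eq:union}
\abs{I}\le4\delta n+M+\ln n,
\qquad
\abs{C\cap I}\le4\delta\abs{C}+\ln\abs{\calC_\ell}+M+\ln n .
\end{equation}

Write $t^+=\max(t,0)$. Summing geometric series shows that, for every real $t\le Ln^{-\alpha}$,
\[
t^+\le\theta_{\ell_0}+\sum_{\ell\in\calL:\ \theta_\ell<t}\theta_\ell
\qquad\text{and}\qquad
\sum_{\ell\in\calL:\ \theta_\ell/2<t}\theta_\ell\le4t^+ .
\]
Combining these with Claim \ref{clm:levels} and \eqref{eq:union}, we obtain
\begin{align*}
\sum_{i\in I}\vf(i)^+
&\le\theta_{\ell_0}\abs{I}+\sum_{\ell\in\calL}\theta_\ell\,\abs{\{i\in I:\vf(i)>\theta_\ell\}}\\
&\le\theta_{\ell_0}\abs{I}+\sum_{\ell\in\calL}\theta_\ell\Big(4\delta\,\abs{\{i\in[n]:\vf(i)>\theta_\ell/2\}}+\ln\abs{\calC_\ell}+M+\ln n\Big)\\
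&\le16\delta\sum_{i=1}^n\vf(i)^+\ +\ \theta_{\ell_0}\abs{I}\ +\ \sum_{\ell\in\calL}\theta_\ell\ln\abs{\calC_\ell}\ +\ 2Ln^{-\alpha}(M+\ln n).
\end{align*}
We bound the last three terms, using $M\le n^{\alpha/2}$ and taking $n$ large. Since $\theta_{\ell_0}=4L/(n\sqrt\delta)$, the first is $O(\sqrt\delta\,L)$. The second is $O\big(L\sum_{\ell\ge\ell_0}2^{-\ell\alpha/2}\big)=O(\delta^{\alpha/4}L)$. The third is at most $\delta L$. Adding the same inequality for $-\vf$ proves the claim.
\end{proof}

The last claim handles a small change to all the coefficients. Let $D=\min_{\xx'\in\{\pm1\}^n}\norm{\mH\xx'}$.

\begin{claim}
\label{clm:round}
If $\xx\in\{\pm1\}^n$ and $\norm{\uu}_\infty\le\eta\le1$, then $\norm{\mH(\xx+\uu)}\ge D-6\eta^\alpha L$.
\end{claim}

\begin{proof}
Negating columns of $\mH$ affects neither $D$ nor \eqref{eq:growth}, so we may assume $\xx=\one$. Then $(\one+\uu)/(1+\eta)=\one-2\vr$ for some $\vr\in[0,\eta]^n$. It suffices to prove
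\begin{equation}
\label{eq:round}
D\le\norm{\mH(\one-2\vr)}+6\eta^\alpha L .
\end{equation}
By continuity, we may assume that the entries of $\vr$ are multiples of $2^{-b}$ for some integer $b$.

We round one bit at a time, as in \cite{LSV86}, while keeping $\norm{\vr}_1\le\eta n$. For $j=b,\ldots,1$, let $I_j$ be the set of indices at which $2^j\vr(i)$ is odd. Then $\abs{I_j}\le2^j\eta n$. By \eqref{eq:growth}, some signing $\zz$ of $I_j$, extended by zeros, has $\norm{\mH\zz}\le L(2^j\eta)^\alpha$. Negate $\zz$ if necessary so that its entries have nonpositive sum, and replace $\vr$ by $\vr+2^{-j}\zz$. The new vector lies in $[0,1]^n$, its entries are multiples of $2^{-j+1}$, and its $\ell_1$ norm has not increased.

At the end, $\vr\in\{0,1\}^n$, so $\one-2\vr$ is a signing. The total change in $\mH\vr$ has norm at most
\[
\eta^\alpha L\sum_{j\ge1}2^{-j(1-\alpha)}\le\eta^\alpha L\sum_{j\ge1}2^{-j/2}\le3\eta^\alpha L .
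\]
This gives \eqref{eq:round}.
\end{proof}

Now assume the event of Claim \ref{clm:spread}, and let $\xx,\yy,\ww$ be as in the theorem. For $\vf\in\calF$,
\[
\langle\vf,\ww\rangle\le\sum_{j=1}^M\abs{\yy(j)}\sum_{i:g(i)=j}\abs{\vf(i)} .
\]
The weights $\abs{\yy(j)}$ are at most $1$ and sum to at most $\delta M$. So the right-hand side is at most the total of the $\lceil\delta M\rceil\le2\delta M$ largest inner sums. By Claim \ref{clm:spread} and scaling, every $\vlam\in\R^d$ satisfies
\[
\langle\vlam,\mH\ww\rangle\le16\delta\norm{\mH^\top\vlam}_1+\kappa L\norm{\vlam}_* .
\]
The right-hand side is the support function of the compact convex set
\[
\{\mH\uu+\vv:\ \norm{\uu}_\infty\le16\delta,\ \norm{\vv}\le\kappa L\}.
\]
Hence $\mH\ww=\mH\uu+\vv$ for some such $\uu$ and $\vv$. By Claim \ref{clm:round},
\[
\norm{\mH(\xx+\ww)}\ge\norm{\mH(\xx+\uu)}-\kappa L\ge D-\big(6(16\delta)^\alpha+\kappa\big)L .
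\]
The coefficient of $L$ is $O(\delta^{\alpha/4})$, which is at most $\eps$ once $\ell_0$ is large enough. Theorem \ref{thm:stable} follows.

\begin{thebibliography}{ALMSS98}

\bibitem[AGH17]{AGH17} P.~Austrin, V.~Guruswami, and J.~H{\aa}stad. $(2+\eps)$-Sat is NP-hard. \emph{SIAM J. Comput.}, 46(5), 2017.

\bibitem[AHHM21]{AHHM21} N.~Alon, S.~Hanneke, R.~Holzman, and S.~Moran. A theory of PAC learnability of partial concept classes. In \emph{FOCS}, 2021.

\bibitem[ALMSS98]{ALMSS98} S.~Arora, C.~Lund, R.~Motwani, M.~Sudan, and M.~Szegedy. Proof verification and the hardness of approximation problems. \emph{J. ACM}, 45(3), 1998.

\bibitem[AS26]{AkS26} E.~Akbas and S.~Sra. Tighter bounds on Koml\'os discrepancy: existence and algorithmic results. arXiv:2609.27172, 2026.

\bibitem[Ban10]{Ban10} N.~Bansal. Constructive algorithms for discrepancy minimization. In \emph{FOCS}, 2010.

\bibitem[BDGL18]{BDGL18} N.~Bansal, D.~Dadush, S.~Garg, and S.~Lovett. The Gram--Schmidt walk: a cure for the Banaszczyk blues. In \emph{STOC}, 2018.

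\bibitem[BF81]{BF81} J.~Beck and T.~Fiala. ``Integer-making'' theorems. \emph{Discrete Appl. Math.}, 3(1), 1981.

\bibitem[BGS98]{BGS98} M.~Bellare, O.~Goldreich, and M.~Sudan. Free bits, PCPs, and nonapproximability: towards tight results. \emph{SIAM J. Comput.}, 27(3), 1998.

\bibitem[BN26]{BN26} N.~Bansal and A.~Nikolov. Discrepancy theory: an algorithmic and geometric perspective. arXiv:2608.00140, 2026.

\bibitem[Bri02]{Bri02} A.~Brieden. Geometric optimization problems likely not contained in APX. \emph{Discrete Comput. Geom.}, 28, 2002.

\bibitem[BRS17]{BRS17} J.~Bri\"et, O.~Regev, and R.~Saket. Tight hardness of the non-commutative Grothendieck problem. \emph{Theory Comput.}, 13, 2017.

\bibitem[CNN11]{CNN11} M.~Charikar, A.~Newman, and A.~Nikolov. Tight hardness results for minimizing discrepancy. In \emph{SODA}, 2011.

\bibitem[Fei98]{Fei98} U.~Feige. A threshold of $\ln n$ for approximating set cover. \emph{J. ACM}, 45(4), 1998.

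\bibitem[Fel68]{Fel68} W.~Feller. \emph{An Introduction to Probability Theory and Its Applications}, volume~I. Wiley, third edition, 1968.

\bibitem[GFL26a]{GFL26a} S.~Guo, E.~X. Fang, and J.~Lu. Vector balancing via directional total variation. Preprint, 2026.

\bibitem[GFL26b]{GFL26b} S.~Guo, E.~X. Fang, and J.~Lu. Vector balancing in polynomial time. arXiv:2609.23540, 2026.

\bibitem[GRSW16]{GRSW16} V.~Guruswami, P.~Raghavendra, R.~Saket, and Y.~Wu. Bypassing UGC from some optimal geometric inapproximability results. \emph{ACM Trans. Algorithms}, 12(1), 2016.

\bibitem[HSSZ19]{HSSZ19} C.~Harshaw, F.~S\"avje, D.~A. Spielman, and P.~Zhang. Balancing covariates in randomized experiments with the Gram--Schmidt Walk design. arXiv:1911.03071, 2019.

\bibitem[KST93]{KST93} J.~Kratochv\'il, P.~Savick\'y, and Z.~Tuza. One more occurrence of variables makes satisfiability jump from trivial to NP-complete. \emph{SIAM J. Comput.}, 22(1), 1993.

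\bibitem[Kun23]{Kun23} D.~Kunisky. The discrepancy of unsatisfiable matrices and a lower bound for the Koml\'os conjecture constant. \emph{SIAM J. Discrete Math.}, 37(2), 2023.

\bibitem[LM15]{LM15} S.~Lovett and R.~Meka. Constructive discrepancy minimization by walking on the edges. \emph{SIAM J. Comput.}, 44(5), 2015.

\bibitem[LSV86]{LSV86} L.~Lov\'asz, J.~Spencer, and K.~Vesztergombi. Discrepancy of set-systems and matrices. \emph{European J. Combin.}, 7(2), 1986.

\bibitem[Men11]{Men11} S.~Mendelson. Discrepancy, chaining and subgaussian processes. \emph{Ann. Probab.}, 39(3), 2011.

\bibitem[Raz98]{Raz98} R.~Raz. A parallel repetition theorem. \emph{SIAM J. Comput.}, 27(3), 1998.

\bibitem[RR23]{RR23} V.~Reis and T.~Rothvoss. Vector balancing in Lebesgue spaces. \emph{Random Structures Algorithms}, 62(3), 2023.

\bibitem[RS26]{RS26} V.~Reis and Z.~Song. Three standard deviations suffice while one does not. arXiv:2609.34471, 2026.

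\bibitem[RZ25]{RZ25} A.~B. Rao and P.~Zhang. On distributional discrepancy for experimental design with general assignment probabilities. In \emph{AISTATS}, 2025.

\bibitem[Spe85]{Spe85} J.~Spencer. Six standard deviations suffice. \emph{Trans. Amer. Math. Soc.}, 289(2), 1985.

\bibitem[SZ22]{SZ22} D.~A. Spielman and P.~Zhang. Hardness results for Weaver's discrepancy problem. In \emph{APPROX/RANDOM}, 2022.

\bibitem[Zha22]{Zha22} P.~Zhang. Hardness results for minimizing the covariance of randomly signed sum of vectors. arXiv preprint, 2022.

\end{thebibliography}

\end{document}
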